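\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lt}{\mathcal{L}_{total}}
\newcommand{\lmax}{\lambda_{max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Convergence of 3D Wirtinger Flow via a scalar majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 3D object can be estimated from phaseless diffraction data by taking proximal
gradient steps on a loss that is neither smooth nor convex. Fabian, Haldar, Leahy
and Soltanolkotabi gave an explicit step size for which these iterations approach
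stationarity at rate $1/T$. In this note, we derive their theorem from Taylor's
formula for one function of one real variable. The proof takes less than a page,
gives the same step size and the same constant, and covers every convex
regularizer. Furthermore, we show that three conditions used in the original proof,
but missing from its statement, cannot be omitted, and we give a second step size
that needs no condition on the iterates.
\end{abstract}

X-ray detectors record the magnitude of a wave and lose its phase. In ptychographic
tomography that wave also depends exponentially on the line integrals of the
specimen. The resulting least-squares loss has a discontinuous gradient, so the usual
Lipschitz rule for choosing a step size is unavailable. Nevertheless, Fabian et
al.~\cite[Theorem 3.1]{fabian} proved a convergence guarantee for their algorithm,
3D Accelerated Wirtinger Flow (3D-AWF), when it is run without momentum.

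We first review the closest work. The proof in \cite{fabian}, which is the only one
we know of, extends the 2D analysis of Xu et al.~\cite{xu}. It smooths the modulus,
computes the blocks of the Wirtinger Hessian, bounds their quadratic form through a
cancellation between blocks, and removes the smoothing. Melnyk \cite{melnyk} states
the 2D descent lemma that comes from this approach and applies it to stochastic
methods. Another line of work, going back to Gerchberg and Saxton \cite{gs} and
Fienup \cite{fienup}, attaches the phases of the current estimate to the measured
magnitudes. For linear forward models, \cite{prime} and \cite{pauwels} treat this
step as a majorization of the loss, the latter with convex priors. Local descent
lemmas for minima of smooth functions are studied in \cite{aragon}. More recently,
Liu et al.~\cite{liu} use non-negative absorption to bound the exponential model in
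holotomography.

In this note, we apply the fixed-phase majorant of \cite{prime,pauwels} to the
exponential model, on the segment between two consecutive iterates, and finish with
the standard sufficient decrease argument \cite{beck}. Neither device is new. Our
contribution is to observe that together they give exactly the constant of
\cite{fabian}. This simplifies the proof in three ways: (1) the modulus is never
differentiated, so there is no smoothing and no limit to take, (2) the Hessian blocks
and their cancellation are replaced by one scalar second derivative, which is bounded
in one line, and (3) zeros of the diffracted field need no separate treatment. The
whole proof is Appendix~\ref{apx:main}.

\section{Phaseless measurements in 3D}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\odot$ for the
entrywise product and $\ip{\bm a}{\bm b}=\operatorname{Re}(\bm a^H\bm b)$. The
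functions $\exp$, $|\cdot|$ and $\sgn$ act entrywise, with $\sgn(a)=a/|a|$ and
$\sgn(0)=0$.

\subsection{From the object to the detector.}
Let $\bm x\in\mathbb C^N$ be the object, $\lambda$ the wavelength and
$\kappa=2\pi/\lambda$. Each angle $\ell=1,\dots,L$ has a projection matrix
$\bm T_\ell\in\mathbb R^{P\times N}$ and an exit wave
\[
\bm g_\ell(\bm x)=\exp(i\kappa\bm T_\ell\bm x)\in\mathbb C^P .
\]
The matrix $\bm A$ multiplies an exit wave by each of the probes
$\bm p_1,\dots,\bm p_K$ and applies a unitary Fourier transform to each product.
Hence
\[
\bm A^H\bm A=\sum_{k=1}^K\diag(|\bm p_k|^2),\qquad
\lmax:=\Big\|\sum_{k=1}^K\diag(|\bm p_k|^2)\Big\|=\norm{\bm A}^2 .
\]
The data $\bm y_\ell$ are noisy readings of $|\bm A\bm g_\ell|$. No noise model and
no bound on the size of the noise is assumed.

\subsection{Standing conditions.}\label{sec:cond}
The proof in \cite[Appendix A]{fabian} uses the following three conditions, although
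the theorem there does not list them. Section~\ref{sec:ex} shows that the conclusion
is false if any one of them is omitted.

\textit{Non-negative data.} The measured magnitudes satisfy $\bm y_\ell\ge0$
entrywise. In \cite{fabian} this is needed where the Hessian terms proportional to
the data are discarded.

\textit{Normalized projections.} We have $\norm{\bm T_\ell}\le1$. In \cite{fabian}
this enters through the Fourier slice theorem. It can always be arranged by dividing
$\lambda$ and all $\bm T_\ell$ by the same number, which leaves the model unchanged.

\textit{Passivity.} The iterates lie in the closed convex set
\[
\mathcal P=\{\bm x:\ |\bm g_\ell(\bm x)|\le1\text{ for all }\ell\}
=\{\bm x:\ \bm T_\ell\operatorname{Im}\bm x\ge0\text{ for all }\ell\}.
\]
In \cite{fabian} the bound $|\bm g_\ell|\le 1$ is invoked at every iteration, on the
physical ground that the specimen does not amplify the beam.

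\section{Reconstruction via proximal Wirtinger steps}
Let $h:\mathbb C^N\to\mathbb R\cup\{+\infty\}$ be a lower semicontinuous convex
regularizer, such as the weighted total variation penalty
$\lambda_{TV}\mathbf{TV}_{3D}$ of \cite{fabian}. The objective is
\[
\Lt=\Lc+h,\qquad
\Lc(\bm x)=\sum_{\ell=1}^L\big\|\bm y_\ell-|\bm A\bm g_\ell(\bm x)|\big\|^2 .
\]
With $\bm g_\ell=\bm g_\ell(\bm x)$, the generalized gradient is defined by
\begin{equation}\label{eq:grad}
\nabla\Lc(\bm x)=-i\kappa\sum_{\ell=1}^L\bm T_\ell^H\diag(\overline{\bm g_\ell})
\bm A^H\big(\bm A\bm g_\ell-\bm y_\ell\odot\sgn(\bm A\bm g_\ell)\big).
\end{equation}
Starting from a point $\bm x_0$ with $h(\bm x_0)<\infty$, 3D-AWF without momentum
computes
\begin{equation}\label{eq:iter}
\bm z_{\tau+1}=\bm x_\tau-\mu\nabla\Lc(\bm x_\tau),\qquad
\bm x_{\tau+1}=\prox(\bm z_{\tau+1})
:=\argmin_{\bm x}\Big\{h(\bm x)+\frac1\mu\norm{\bm x-\bm z_{\tau+1}}^2\Big\}.
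\end{equation}
The weight is $1/\mu$ because a Wirtinger gradient is half of the real gradient.
This weight gives the subgradient inequality used in \cite{fabian}. With the weight
$1/(2\mu)$, the guarantees below hold with $2h$ in place of $h$.

\section{Convergence guarantees}
We now state the theorem of Fabian et al. Its proof is given in
Appendix~\ref{apx:main}.

\begin{theorem}\label{thm:main}
Under the conditions of Section~\ref{sec:cond}, run \eqref{eq:iter} with
$0<\mu\le1/\Gamma$, where
\[
\Gamma=\frac{4\pi^2}{\lambda^2}\Big((1+\sqrt P)L\lmax
+\sqrt{\lmax}\sum_{\ell=1}^L\norm{\bm y_\ell}\Big).
\]
Let $\bm x^*$ be a global minimizer of $\Lt$. Then
$\norm{\bm x_{\tau+1}-\bm x_\tau}\to0$, and for every $T\ge0$,
\begin{equation}\label{eq:rate}
\min_{0\le\tau\le T}\norm{\bm x_{\tau+1}-\bm x_\tau}^2
\le\frac1{T+1}\sum_{\tau=0}^T\norm{\bm x_{\tau+1}-\bm x_\tau}^2
\le\mu\,\frac{\Lt(\bm x_0)-\Lt(\bm x^*)}{T+1}.
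\end{equation}
\end{theorem}

The indices follow the proof in \cite{fabian}. The printed statement there writes the
step as $\prox(\bm z_\tau)-\bm x_\tau$, which is literally zero by \eqref{eq:iter},
and starts the minimum at $\tau=1$. Its proof identifies this quantity with
$\bm x_{\tau+1}-\bm x_\tau$ and bounds the minimum over $0\le\tau\le T$, as in
\eqref{eq:rate} and in \cite[Theorem A.1]{xu}.

Passivity is the only condition that concerns the trajectory. It holds automatically
if $\bm x_0\in\mathcal P$ and the indicator function of $\mathcal P$ is added to $h$.
One can also leave the algorithm unconstrained and let the step size depend on the
initial loss. The following complement, proved in Appendix~\ref{apx:free}, is not
needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:free}
Suppose that $h\ge0$, and put
\[
R=\Lt(\bm x_0)^{1/2},\qquad
Y=\Big(\sum_{\ell=1}^L\norm{\bm y_\ell}^2\Big)^{1/2},\qquad
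\Gamma_0=\kappa^2(R+Y)(2R+Y).
\]
With $\Gamma_0$ in place of $\Gamma$, Theorem~\ref{thm:main} holds without the
passivity condition.
\end{proposition}

\section{Analytical examples}\label{sec:ex}
In this section, we check that the conditions of Theorem~\ref{thm:main} are needed.
In every example $\kappa=L=K=\lmax=1$, the step size obeys $\mu\le1/\Gamma$, a global
minimizer exists, and the conditions not under discussion hold.

For the first two examples take $P=1$, $\bm A=1$, $\bm T_1=(1,\dots,1)$,
$\bm x_0=\bm 0$, one measurement $y>0$, and a total variation penalty. Then
$\Gamma=2+y$. The iterates are constant vectors, which the proximal map leaves fixed.
The exit wave and the steps satisfy
\[
g_0=1,\qquad g_{\tau+1}=g_\tau\exp\big(N\mu g_\tau(y-g_\tau)\big),\qquad
\norm{\bm x_{\tau+1}-\bm x_\tau}=\sqrt N\mu g_\tau|y-g_\tau| .
\]

\textit{Without normalization.} Let $N=12$, $y=5/6$ and $\mu=\frac12\ln2<6/17$. Then
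$g_\tau$ alternates between $1$ and $1/2$, so the steps do not tend to zero.

\textit{Without passivity.} Let $N=1$, $y=4$ and $1/8<\mu\le1/6$, and suppose that the
steps tend to zero. Then $g_\tau(4-g_\tau)\to0$ and $g_{\tau+1}/g_\tau\to1$, so
$g_\tau$ tends to $0$ or to $4$. The limit is not $0$, since the sequence increases
whenever it is below $4$. The fixed point $4$ has multiplier $1-16\mu<-1$, so it can
be the limit only if $g_\tau=4$ for some $\tau$. Each $g_\tau$ is an entire function
of $\mu$ that equals $1$ at $\mu=0$, so this happens for at most countably many
$\mu$. For every other $\mu$ in the interval the conclusion fails.

For the last two examples take $N=P=2$, $\bm T_1=\bm I$,
$\bm A=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$,
$\mu=1/5$, and data $(y_1,y_2)$ of norm $2$. Then $\Gamma=3+\sqrt2<5$. For
$0<\theta<\pi/2$, formula \eqref{eq:grad} gives
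\[
\nabla\Lc(\theta,-\theta)=(s,-\bar s),\qquad
s=i\Big(e^{-i\theta}\,\frac{y_1+iy_2}{\sqrt2}-1\Big).
\]

\textit{Without non-negativity.} Let $h=0$ and $y_1+iy_2=\sqrt2(1-i)e^{i/10}$, so that
$y_2<0$. At $\theta=1/10$ we have $s=1$, and the update sends $(\theta,-\theta)$ to
$(-\theta,\theta)$. The update commutes with exchanging the two coordinates, so the
iterates cycle between these points.

\textit{Without the index $\tau=0$.} For general $h$, the minimum in \eqref{eq:rate}
has to include all $T+1$ steps. Let $y_1=y_2=\sqrt2$ and $\varepsilon>0$. Put
$h(\theta,-\theta)=-4\varepsilon\theta$ for $0\le\theta\le\mu$, and $h=+\infty$ off
this segment. On the segment $\Lc=6-4(\cos\theta+\sin\theta)$. Start at
$\bm x_0=\bm 0$, where $\nabla\Lc=\bm 0$. As $\varepsilon\to0$, the next two iterates
have $\theta_1=\varepsilon\mu$ and $\theta_2\to\mu$. Hence
$\norm{\bm x_2-\bm x_1}^2\to2\mu^2$, whereas the right side of \eqref{eq:rate} for
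$T=1$ tends to $2\mu(\cos\mu+\sin\mu-1)<2\mu^2$.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{apx:main}
Fix $\tau$ and let $\bm v=\bm x_{\tau+1}-\bm x_\tau$. For $t\in[0,1]$ write
$\bm g_\ell=\bm g_\ell(\bm x_\tau+t\bm v)$ and $\bm u_\ell(t)=\bm A\bm g_\ell$. With
$\bm w_\ell=i\kappa\bm T_\ell\bm v$, the derivatives in $t$ are
\begin{equation}\label{eq:der}
\bm u_\ell'=\bm A(\bm w_\ell\odot\bm g_\ell),\qquad
\bm u_\ell''=\bm A(\bm w_\ell\odot\bm w_\ell\odot\bm g_\ell).
\end{equation}
Fix the phases at $t=0$ by setting $\bm c_\ell=\bm y_\ell\odot\sgn(\bm u_\ell(0))$,
and consider the smooth function
\[
\psi(t)=\sum_{\ell=1}^L\Big(\norm{\bm u_\ell(t)}^2-2\ip{\bm c_\ell}{\bm u_\ell(t)}
+\norm{\bm y_\ell}^2\Big)+(1-t)\,h(\bm x_\tau)+t\,h(\bm x_{\tau+1}).
\]

\textit{Endpoints.} Since $|\bm c_\ell|\le\bm y_\ell$, we have
$\ip{\bm c_\ell}{\bm u_\ell(t)}\le\ip{\bm y_\ell}{|\bm u_\ell(t)|}$, with equality at
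$t=0$. Therefore
\[
\psi(0)=\Lt(\bm x_\tau),\qquad \psi(1)\ge\Lt(\bm x_{\tau+1}).
\]

\textit{Slope.} By optimality in \eqref{eq:iter}, the vector
$\frac2\mu(\bm z_{\tau+1}-\bm x_{\tau+1})=-2\nabla\Lc(\bm x_\tau)-\frac2\mu\bm v$ is
a subgradient of $h$ at $\bm x_{\tau+1}$. By \eqref{eq:grad} and \eqref{eq:der},
$\sum_\ell\ip{\bm u_\ell(0)-\bm c_\ell}{\bm u_\ell'(0)}
=\ip{\nabla\Lc(\bm x_\tau)}{\bm v}$. Hence
\[
\psi'(0)=2\ip{\nabla\Lc(\bm x_\tau)}{\bm v}+h(\bm x_{\tau+1})-h(\bm x_\tau)
\le-\frac2\mu\norm{\bm v}^2 .
\]

\textit{Curvature.} Since $\mathcal P$ is convex, $|\bm g_\ell|\le1$ for all
$t\in[0,1]$. So \eqref{eq:der} gives $\norm{\bm u_\ell}\le\sqrt{\lmax P}$,
$\norm{\bm u_\ell'}\le\sqrt{\lmax}\norm{\bm w_\ell}$ and
$\norm{\bm u_\ell''}\le\sqrt{\lmax}\norm{\bm w_\ell}^2$, where
$\norm{\bm w_\ell}\le\kappa\norm{\bm v}$. By the Cauchy--Schwarz inequality,
\[
\frac{\psi''}2
=\sum_{\ell=1}^L\Big(\norm{\bm u_\ell'}^2+\ip{\bm u_\ell-\bm c_\ell}{\bm u_\ell''}\Big)
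\le\sum_{\ell=1}^L\Big(\lmax+\lmax\sqrt P+\sqrt{\lmax}\norm{\bm y_\ell}\Big)
\kappa^2\norm{\bm v}^2=\Gamma\norm{\bm v}^2 .
\]

Taylor's formula for $\psi$ on $[0,1]$ and the bound $\Gamma\le1/\mu$ now yield
\begin{equation}\label{eq:descent}
\Lt(\bm x_{\tau+1})\le\psi(1)\le\psi(0)+\psi'(0)+\Gamma\norm{\bm v}^2
\le\Lt(\bm x_\tau)-\frac1\mu\norm{\bm x_{\tau+1}-\bm x_\tau}^2 .
\end{equation}
Summing over $0\le\tau\le T$ and using $\Lt(\bm x_{T+1})\ge\Lt(\bm x^*)$, we get
\[
\sum_{\tau=0}^T\norm{\bm x_{\tau+1}-\bm x_\tau}^2
\le\mu\big(\Lt(\bm x_0)-\Lt(\bm x^*)\big).
\]
This proves \eqref{eq:rate}. It also shows that the series converges, so its terms
tend to zero. \hfill$\square$

\section{Proof of Proposition \ref{prop:free}}\label{apx:free}
In Appendix~\ref{apx:main}, passivity was used only for the curvature bound. We keep
the same notation, assume inductively that $\psi(0)=\Lt(\bm x_\tau)\le R^2$, and may
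suppose that $\bm v\ne\bm 0$. Stack the vectors $\bm u_\ell$ and $\bm c_\ell$ into
$\bm u$ and $\bm c$.

Since $\bm A^H\bm A$ is diagonal,
$\norm{\bm A(\bm w\odot\bm g)}\le\norm{\bm w}_\infty\norm{\bm A\bm g}$ for all
$\bm w$ and $\bm g$. Thus \eqref{eq:der} gives
$\norm{\bm u'}\le\kappa\norm{\bm v}\norm{\bm u}$ and
$\norm{\bm u''}\le\kappa^2\norm{\bm v}^2\norm{\bm u}$. Moreover
$\norm{\bm u-\bm c}^2\le\psi$ on $[0,1]$, because $\norm{\bm c}\le Y$ and $h\ge0$. At
every $t\in[0,1]$ with $\psi(t)\le R^2$ we therefore have $\norm{\bm u-\bm c}\le R$,
$\norm{\bm u}\le R+Y$ and
\begin{equation}\label{eq:curv}
\frac{\psi''(t)}2\le\kappa^2\norm{\bm v}^2\norm{\bm u}
\big(\norm{\bm u}+\norm{\bm u-\bm c}\big)\le\Gamma_0\norm{\bm v}^2 .
\end{equation}

Recall that $\psi'(0)\le-\frac2\mu\norm{\bm v}^2<0$. If $\psi'$ had a first zero
$t_0\in(0,1)$, then $\psi\le R^2$ on $[0,t_0]$, and \eqref{eq:curv} would give
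$\psi'(t_0)\le-2(1/\mu-t_0\Gamma_0)\norm{\bm v}^2<0$, a contradiction. So $\psi$
decreases on $[0,1]$ and \eqref{eq:curv} holds on the whole interval. This gives
\eqref{eq:descent} with $\Gamma_0$ in place of $\Gamma$. In particular
$\Lt(\bm x_{\tau+1})\le R^2$, which closes the induction, and summing over $\tau$
finishes the proof as before. \hfill$\square$

\end{document}
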